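# Derandomizing Natural Latents: When It Is Free and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural latent of several views of an object is a variable that explains the dependence among the views and can still be inferred when some of them are deleted. It may be stochastic, like the parameter of a mixture model, or deterministic, like a cluster label. Wentworth and Lorell conjectured that an approximate stochastic natural latent can always be replaced by a deterministic one of comparable error. We determine the cost of this replacement for every number of views and every pattern of deletions. Up to absolute constants, the optimal factor is the fractional cover number of the deleted sets. It is $\Theta(k/m)$ when any $m$ of $k$ views may be deleted, and $\Theta(k)$ under the original leave-one-out definition. So no universal constant works for many views, and we show that summing the leave-one-out errors does not repair this. The upper bound rests on a rounding theorem whose constant depends on neither the number of views nor their alphabets.

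## 1 Introduction

Suppose several cameras photograph an animal. The pictures are dependent because they show the same animal, and the species is still evident if one camera fails. A variable with these two properties is called a *natural latent* [WL23]. Two models of the same data must approximately agree about such a variable, however different their internal representations are.

There are two ways to say that a variable survives the loss of a view. The weaker asks that its posterior distribution barely change. The stronger asks for an encoder whose actual output can be recovered from the remaining views. Latent variable models supply the first property. The second is what we need if different observers are to give the same example the same label.

When all errors are zero, the two notions agree, since the posterior itself can serve as the label. This argument fails under arbitrarily small errors, because a slightly perturbed posterior can encode the entire input. Wentworth and Lorell conjectured that a deterministic latent of comparable error exists anyway [WL25a]. They posed the question for two views. Their definition allows any number, and applications such as masked prediction involve many.

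We solve the general problem. The answer depends on which deletions the latent must survive, and tolerating *fewer* deletions makes derandomization relatively *more* expensive.

**Natural latents.** Let $X=(X_1,\dots,X_k)$ take finitely many values. A *latent* is a finite-valued variable $\Lambda$ jointly distributed with $X$. It is *deterministic* if it is a function of $X$. Logarithms are natural. We measure the dependence that $\Lambda$ leaves unexplained by the conditional total correlation
$$\mathrm{TC}(X\mid\Lambda)=\sum_i H(X_i\mid\Lambda)-H(X\mid\Lambda).$$
A *deletion family* is a collection $\mathcal A$ of subsets of $[k]$ whose union is $[k]$. Write $X_{-A}$ for the views outside $A$.

**Definition 1.1.** The *error* of a latent is
$$\varepsilon_{\mathcal A}(\Lambda)=\max\Big\{\mathrm{TC}(X\mid\Lambda),\ \max_{A\in\mathcal A}I(\Lambda;X_A\mid X_{-A})\Big\}.$$
Let $\varepsilon^{\rm sto}_{\mathcal A}(X)$ be its infimum over all latents, and $\varepsilon^{\rm det}_{\mathcal A}(X)$ its minimum over deterministic latents.

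For a deterministic latent $\Gamma$, the deletion error $I(\Gamma;X_A\mid X_{-A})$ equals $H(\Gamma\mid X_{-A})$. The problem is to find the smallest factor by which $\varepsilon^{\rm sto}_{\mathcal A}$ bounds $\varepsilon^{\rm det}_{\mathcal A}$, uniformly over alphabets and distributions.

## 2 Deletion Structure

### 2.1 Deleting most of the views

**Example 2.1.** Each $X_i$ is a newspaper report, and $\Lambda$ is the event being reported. Any one report identifies the event. We take $\mathcal A$ to be all sets of size $k-1$.

This is the strong form of redundancy. For two views it is a standard assumption in multi-view learning.

### 2.2 Deleting a few views

**Example 2.2.** A coin has bias $\Lambda$, uniform on $[0,1]$, and $X_1,\dots,X_k$ are its tosses. One toss says little about the bias, and losing one toss hardly matters. We take $\mathcal A$ to be all singletons.

This is the leave-one-out definition of [WL23]. The continuous latent causes no difficulty. The law of $X$ and each term of Definition 1.1 are averages over $\lambda$ of bounded functions of $P(X\mid\Lambda=\lambda)$. By Carathéodory's theorem, a finite-valued latent reproduces all of them exactly.

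### 2.3 The cover number

In the first example, two deletions suffice to touch every view. In the second, $k$ are needed. The relevant quantity is the fractional version of this count.

**Definition 2.3.** The *fractional cover number* of $\mathcal A$ is
$$\rho(\mathcal A)=\min\Big\{\sum_{A\in\mathcal A} w_A:\ w\ge0,\ \sum_{A\ni i}w_A\ge1\text{ for all }i\Big\}.$$

For the family of all $m$-element sets, $\rho=k/m$.

## 3 A Signature of Deterministic Latents

We first ask which latents can be derandomized at constant cost. Given $X$, draw a second copy $\Lambda'$ from the posterior of $\Lambda$, independently of the first.

**Definition 3.1.** The *resampling defect* of $\Lambda$ is $\eta(\Lambda)=I(X;\Lambda'\mid\Lambda)$.

A deterministic latent has $\Lambda'=\Lambda$, so its defect is zero. The next result is a robust converse.

**Theorem 3.2 (Rounding).** There is an absolute constant $C$ such that, for every $X$ and every latent $\Lambda$, some function $\Gamma$ of $X$ satisfies
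$$H(\Gamma\mid\Lambda)+\mathrm{TC}(X\mid\Gamma)\le C\big(\mathrm{TC}(X\mid\Lambda)+\eta(\Lambda)\big).$$

No deletion family appears in the statement. The same $\Gamma$ inherits all the invariances of $\Lambda$ at once, because for every $A\subseteq[k]$,
$$H(\Gamma\mid X_{-A})=H(\Gamma\mid\Lambda,X_{-A})+I(\Gamma;\Lambda\mid X_{-A})\le H(\Gamma\mid\Lambda)+I(\Lambda;X_A\mid X_{-A}).\tag{3.1}$$

**Corollary 3.3.** For every $X$ and $\mathcal A$,
$$\inf_\Lambda\big(\varepsilon_{\mathcal A}(\Lambda)+\eta(\Lambda)\big)\ \le\ \varepsilon^{\rm det}_{\mathcal A}(X)\ \le\ (C+1)\inf_\Lambda\big(\varepsilon_{\mathcal A}(\Lambda)+\eta(\Lambda)\big).$$

The left inequality holds because deterministic latents have zero defect. The right one is Theorem 3.2 with (3.1). Thus the defect is the only obstruction to derandomization.

**The rounding procedure.** Most values of $\Lambda$ move very little when resampled, and these values fall into well-separated clusters. An input whose posterior favors one cluster receives that cluster as its label. Every other input receives a posterior sample, drawn with a single seed shared by all inputs.

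The delicate point is that merging nearby product distributions can create dependence that grows with $k$. We control this by setting aside the outcomes in which two or more views are much likelier under $\Lambda$ than under the average of its cluster.

## 4 The Price of Determinism

It remains to bound the defect. This is where the deletion structure enters.

**Lemma 4.1.** Every latent satisfies $\mathrm{TC}(X\mid\Lambda)+\eta(\Lambda)\le2\rho(\mathcal A)\,\varepsilon_{\mathcal A}(\Lambda)$.

Combining this with Theorem 3.2 and (3.1) gives the upper bound.

**Theorem 4.2.** For every $X$ and every deletion family,
$$\varepsilon^{\rm det}_{\mathcal A}(X)\le\big(2C\rho(\mathcal A)+1\big)\,\varepsilon^{\rm sto}_{\mathcal A}(X).$$

The loss is therefore always linear in the error and independent of the alphabets. The factor is an absolute constant whenever any half of the views may be deleted.

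**Optimality.** The dependence on $\rho$ is necessary for each individual family.

**Theorem 4.3.** Let $\mathcal A$ be any deletion family with $\rho=\rho(\mathcal A)\ge100$, and let $0<p\le1$. There is a distribution with at most three symbols per view such that
$$\varepsilon^{\rm sto}_{\mathcal A}(X)\le\frac{p}{4\rho}\qquad\text{and}\qquad\varepsilon^{\rm det}_{\mathcal A}(X)\ge2^{-27}p.$$
The views are exactly independent given the stochastic latent. For $p=1$ they are binary.

For $\rho<100$, the inequality $\varepsilon^{\rm det}_{\mathcal A}\ge\varepsilon^{\rm sto}_{\mathcal A}$ already matches Theorem 4.2 up to a constant. Hence **the optimal factor is $\Theta(\rho(\mathcal A))$ for every deletion family**. Under leave-one-out deletion, the stochastic error can tend to zero with $k$ while every deterministic latent has error bounded away from zero.

**Summed errors.** One might blame this gap on the maximum in Definition 1.1, which undercounts $k$ small errors. Adding the errors instead still leaves an unbounded gap.

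**Theorem 4.4.** Let $\varepsilon_\Sigma(\Lambda)=\mathrm{TC}(X\mid\Lambda)+\sum_iI(\Lambda;X_i\mid X_{-i})$. The coin of Example 2.2 has $\varepsilon_\Sigma(\Lambda)<1$. There is an absolute $c_0>0$ such that, for all large $k$, every function $\Gamma$ of the tosses has $\varepsilon_\Sigma(\Gamma)\ge c_0k^{1/3}$.

## 5 Related work

Natural latents were introduced in [WL23], and the deterministic version is developed in [WL25b]. Those works use resampling, and they show that a variable which makes the views independent approximately determines any redundant variable. Lemma 4.1 is a fractional form of that principle, proved with the entropy inequality of Madiman and Tetali [MT10]. Solutions of the two-view conjecture have been announced informally. We claim no priority for that case, or for the constant-factor regime in general. Our contribution is the characterization by the resampling defect, the sharp factor for every deletion family, and the failure of the conjecture for many views.

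For two views, an exact natural latent exists precisely when the common information of Gács and Körner [GK73] equals that of Wyner [Wyn75]. Karakasis and Saad [KS26] discuss this coincidence as an identifiability condition. Conditional independence and redundancy also underlie analyses of co-training and contrastive learning [BM98, SK08, TKH21]. These analyses bound prediction error, whereas we ask for a discrete label on which observers agree.

Austin [Aus20] and Eldan [Eld20] decompose high-dimensional distributions into mixtures of nearly independent ones. Here the components must also partition the sample space, and the partition must survive deletions. Our clustering step is related in spirit to the rounding of almost idempotent channels [Kit24], with an average information bound in place of a norm bound.

The shared-seed sampler is the exponential representation of Li and El Gamal [LE18]. Its rank bound is due to them and to Li and Anantharam [LA21], and we include the short proof. The example in Theorem 4.3 is a weighted Curie–Weiss model with its classical Hubbard–Stratonovich variable.

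## 6 Discussion

A stochastic natural latent can be made deterministic at a cost governed by its resampling defect. Deletion errors control that defect up to the fractional cover number, and no better. When the shared information is spread thinly across many views, stochastic latents are therefore more expressive than deterministic ones by an unbounded factor.

Two quantitative questions remain. Our extremal examples have stochastic error at most $1/(4\rho)$, and we do not know whether the factor improves at larger errors. We also do not determine the optimal exponent for summed errors, where Theorem 4.4 gives only a lower bound. We have not optimized the absolute constants.

## A Proofs

We write $\lesssim$ for inequality up to an absolute constant and discard values of probability zero. Let $H_b$ be binary entropy, and let $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. We use these standard facts:

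- $h$ is a metric, $h^2$ is convex in each argument, $\mathrm{TV}\le h$, and $h^2\le\mathrm{KL}$.
- The quantity $1-h^2/2$ is multiplicative over product measures.
- The total correlation of a distribution is its smallest KL divergence to a product measure, attained at the product of its marginals.
- The function $\phi(y,z)=y\log(y/z)-y+z$ satisfies $\phi(y,z)\ge(\sqrt y-\sqrt z)^2$.

We also use the Donsker–Varadhan inequality
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f.\tag{A.1}$$

### A.1 Proof of Theorem 3.2

Put $\eta=\eta(\Lambda)$ and $\tau=\mathrm{TC}(X\mid\Lambda)+\eta$. We use the following notation:

- $P_\lambda$ is the law of $X$ given $\Lambda=\lambda$, and $Q_\lambda=\prod_iQ_{\lambda,i}$ is the product of its marginals.
- $t_\lambda=\mathrm{KL}(P_\lambda\|Q_\lambda)$, so $\mathbb Et_\Lambda=\mathrm{TC}(X\mid\Lambda)$.
- $p_x$ is the law of $\Lambda$ given $X=x$, and $q_\lambda$ is the law of $\Lambda'$ given $\Lambda=\lambda$.
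- $P_{\lambda\mu}$ is the law of $X$ given $(\Lambda,\Lambda')=(\lambda,\mu)$.

The two expressions for conditional mutual information give
$$\eta=\mathbb E\,\mathrm{KL}(p_X\|q_\Lambda)=\mathbb E\,\mathrm{KL}(P_{\Lambda\Lambda'}\|P_\Lambda).\tag{A.2}$$
The same identities hold with $\Lambda$ and $\Lambda'$ exchanged.

**Step 1: Cluster the latent values.** Define the pseudometric
$$d(\lambda,\mu)^2=h^2(Q_\lambda,Q_\mu)+h^2(q_\lambda,q_\mu).$$
Apply the triangle inequality along $Q_\Lambda,P_\Lambda,P_{\Lambda\Lambda'},P_{\Lambda'},Q_{\Lambda'}$ and along $q_\Lambda,p_X,q_{\Lambda'}$. With (A.2), this gives
$$\mathbb E\,d(\Lambda,\Lambda')^2\le8\tau+4\eta\le12\tau.\tag{A.3}$$
Let $\ell_\lambda=\sum_\mu q_\lambda(\mu)d(\lambda,\mu)^2$, and call $\lambda$ *steady* if $\ell_\lambda\le2^{-10}$. By Markov's inequality, $\Lambda$ is unsteady with probability $\lesssim\tau$.

For steady $\lambda$, the measure $q_\lambda$ puts mass at least $15/16$ within distance $1/8$ of $\lambda$. Suppose $\lambda,\mu$ are steady and $d(\lambda,\mu)>1/4$. Their two balls are disjoint, so Cauchy–Schwarz on one ball and its complement gives $\sum\sqrt{q_\lambda q_\mu}\le1/2$. Hence $d(\lambda,\mu)\ge1$.

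It follows that $d\le1/4$ is an equivalence relation on the steady values. Call its classes *clusters*. Let $c(\lambda)$ be the cluster of $\lambda$, with $c(\lambda)=\varnothing$ when $\lambda$ is unsteady.

If $\lambda,\mu$ share a cluster, then $\sum\min(q_\lambda,q_\mu)\ge3/4$. Sum the inequality $d(\lambda,\mu)^2\le2d(\lambda,\nu)^2+2d(\mu,\nu)^2$ over $\nu$ against this common measure. We obtain
$$d(\lambda,\mu)^2\le3(\ell_\lambda+\ell_\mu).$$
Multiplicativity also gives
$$\sum_ih^2(Q_{\lambda,i},Q_{\mu,i})\le-2\log\big(1-h^2(Q_\lambda,Q_\mu)/2\big)\le2d(\lambda,\mu)^2.$$
For a cluster $c$, define $R_{c,i}=\mathbb E[Q_{\Lambda,i}\mid\Lambda\in c]$ and $R_c=\prod_iR_{c,i}$. For $\lambda\in c$, put $s_{\lambda,i}=h^2(Q_{\lambda,i},R_{c,i})$ and $s_\lambda=\sum_is_{\lambda,i}$. Convexity and the last two displays yield
$$s_\lambda\le1/8,\qquad\mathbb E[s_\Lambda;\ \Lambda\text{ steady}]\lesssim\tau.\tag{A.4}$$

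**Step 2: Show that a trimmed cluster is nearly a product.** Fix a cluster $c$ and write $R=R_c$. In this step, $\mathbb E_\lambda$ and overbars denote averages over $\Lambda$ conditioned on $c$.

On the support of $R_{c,i}$, let $r_{\lambda,i}=Q_{\lambda,i}/R_{c,i}$. Split this ratio as $u_{\lambda,i}+v_{\lambda,i}$, where $u=r\,1[r\le4]$ and $v=r\,1[r>4]$. Pointwise, $v\le4(\sqrt r-1)^2$ and $(u-1)^2\le9(\sqrt r-1)^2$. With norms and inner products taken in $L^2(R)$, it follows that
$$\langle v_{\lambda,i},1\rangle\le4s_{\lambda,i},\qquad1-4s_{\lambda,i}\le\langle u_{\lambda,i},1\rangle\le1,\qquad\|u_{\lambda,i}\|^2\le1+9s_{\lambda,i}.\tag{A.5}$$

Let $D_\lambda$ be the set of $x$ with $r_{\lambda,i}(x_i)>4$ for at least two indices $i$. Put $\beta_\lambda=P_\lambda(D_\lambda)$. By independence and (A.5), $Q_\lambda(D_\lambda)\le8s_\lambda^2$. Taking $f=1_{D_\lambda}\log(1/s_\lambda)$ in (A.1) gives
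$$\beta_\lambda\log(1/s_\lambda)\le t_\lambda+8s_\lambda.$$
Since $s_\lambda\le1/8$ and $H_b(\beta)\le\beta\log(1/s)-\log(1-s)$, we conclude that
$$\beta_\lambda+H_b(\beta_\lambda)\lesssim t_\lambda+s_\lambda.\tag{A.6}$$
If $s_\lambda=0$, this holds because $\beta_\lambda=0$.

Define the subprobability measures
$$M_c=\mathbb E_\lambda[P_\lambda1_{D_\lambda^c}],\qquad N=\mathbb E_\lambda[Q_\lambda1_{D_\lambda^c}].$$
We claim that
$$\sum_x\phi\big(M_c(x),R_c(x)\big)\lesssim\bar t+\bar s.\tag{A.7}$$

First we bound $N$. We have $N/R=\mathbb E_\lambda[U_\lambda+V_\lambda]$, where
$$U_\lambda=\prod_iu_{\lambda,i},\qquad V_\lambda=\sum_iv_{\lambda,i}\prod_{j\ne i}u_{\lambda,j}.$$
By (A.5), $\|U_\lambda-1\|^2\le e^{9s_\lambda}-1+8s_\lambda\lesssim s_\lambda$.

Next expand $\|\mathbb E_\lambda V_\lambda\|^2=\mathbb E_\lambda\mathbb E_\mu\langle V_\lambda,V_\mu\rangle$ according to the indices $i,j$ that carry the two $v$ factors. In each term, the other coordinates contribute a factor of at most $e^{9(s_\lambda+s_\mu)/2}<4$, by Cauchy–Schwarz. Since $0\le\mathbb E_\lambda v_{\lambda,i}\le\mathbb E_\lambda r_{\lambda,i}=1$, the terms with $i=j$ total at most
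$$4\sum_i\|\mathbb E_\lambda v_{\lambda,i}\|^2\le16\bar s.$$
Since $u\le4$, the terms with $i\ne j$ total at most
$$4\,\mathbb E_\lambda\mathbb E_\mu\sum_{i\ne j}\langle v_{\lambda,i},u_{\mu,i}\rangle\langle u_{\lambda,j},v_{\mu,j}\rangle\le4(16\bar s)^2\lesssim\bar s.$$
Thus $\|N/R-1\|^2\lesssim\bar s$. As $N$ has mass at most one, $\sum N^2/R\le1+O(\bar s)$.

We now transfer this bound to $M_c$. The log-sum inequality and $\phi\ge0$ give
$$\sum M_c\log\frac{M_c}N\le\mathbb E_\lambda\sum_{x\notin D_\lambda}P_\lambda(x)\log\frac{P_\lambda(x)}{Q_\lambda(x)}\le\bar t+\mathbb E_\lambda Q_\lambda(D_\lambda)\le\bar t+\bar s.$$
The inequality $\phi(M_c,N^2/R)\ge0$ rearranges to
$$M_c\log\frac NR\le M_c\log\frac{M_c}N-M_c+\frac{N^2}R.$$
Since $M_c$ has mass $1-\bar\beta$, it follows that
$$\sum\phi(M_c,R)\le2\sum M_c\log\frac{M_c}N+\Big(\sum\frac{N^2}R-1\Big)+2\bar\beta.$$
Together with (A.6), this proves (A.7).

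**Step 3: Label inputs by majority.** Let $L=c(\Lambda)$ if $\Lambda$ is steady and $X\notin D_\Lambda$. Otherwise let $L=*$, a new symbol. Define $L'$ in the same way from $(\Lambda',X)$.

Let $g_x$ be the law of $L$ given $X=x$. It is also the law of $L'$ given $X=x$ and $\Lambda$. Let $\tilde g_\lambda$ be the law of $L'$ given $\Lambda=\lambda$. By (A.4) and (A.6),
$$\mathbb E\,\mathrm{KL}(g_X\|\tilde g_\Lambda)=I(L';X\mid\Lambda)\le\eta+H(L'\mid\Lambda')\lesssim\tau.\tag{A.8}$$
Put $\delta_\lambda=P(L'\ne c(\lambda)\mid\Lambda=\lambda)$. The event $L'\ne c(\Lambda)$ requires that one of $\Lambda,\Lambda'$ be unsteady, or that $d(\Lambda,\Lambda')\ge1$, or that $X\in D_{\Lambda'}$. Hence $\mathbb E\delta_\Lambda\lesssim\tau$.

Define $F(x)=c$ if a cluster $c$ has $g_x(c)>1/2$, and $F(x)=*$ if none does. Let $B$ be the event $F(X)=*$. Whenever $F(x)\ne c(\lambda)$, we have $g_x(c(\lambda))\le1/2$. So $P(F\ne c(\Lambda))\le2\mathbb E\delta_\Lambda$. Also $P(L\ne c(\Lambda))\lesssim\tau$, by Step 1 and (A.6). Therefore
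$$P(B)+P(F\ne c(\Lambda))+P(F\ne L)\lesssim\tau.\tag{A.9}$$

To bound $H(F\mid\Lambda)$, use the subprobability vector
$$\kappa_\lambda(c)=\frac{\tilde g_\lambda(c)}{1+\delta_\lambda}\ \text{ for clusters }c,\qquad\kappa_\lambda(*)=\frac{\delta_\lambda}{1+\delta_\lambda}.$$
For each $x$, take $E=\{F(x)\}$ if $F(x)$ is a cluster, and take $E$ to be the complement of $\{c(\lambda)\}$ otherwise. In both cases $g_x(E)\ge1/2$ and $\tilde g_\lambda(E)=(1+\delta_\lambda)\kappa_\lambda(F(x))$. Data processing gives $\mathrm{KL}(g_x\|\tilde g_\lambda)\ge-\frac12\log\tilde g_\lambda(E)-\log2$, and hence
$$-\log\kappa_\lambda(F(x))\le2\,\mathrm{KL}(g_x\|\tilde g_\lambda)+3\log2.$$
When $F(x)=c(\lambda)$ and $\delta_\lambda\le1/2$, we use instead
$$-\log\kappa_\lambda(F(x))=\log\frac{1+\delta_\lambda}{1-\delta_\lambda}\le3\delta_\lambda.$$
The remaining cases have probability $\lesssim\tau$. Entropy is at most cross-entropy, so (A.8) gives
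$$H(F\mid\Lambda)\lesssim\tau.\tag{A.10}$$

**Step 4: Label the remaining inputs.** Draw independent unit exponentials $\xi_\mu$, one for each latent value, independently of $(X,\Lambda)$. Set
$$\Psi(x)=\arg\min_\mu\ \xi_\mu/p_x(\mu).$$
Then $\Psi(x)$ has law $p_x$, and the minimum is a unit exponential independent of $\Psi(x)$. For fixed $\xi$, define $\Gamma=F(X)$ off $B$ and $\Gamma=(*,\Psi(X))$ on $B$.

Fix a pair $(x,\lambda)$ of positive probability. The support of $q_\lambda$ contains that of $p_x$. Let $K$ be the rank of $\Psi(x)$ when latent values are sorted in increasing order of $\xi_\mu/q_\lambda(\mu)$.

Condition on $\Psi(x)=\mu$ and on the minimum being $z$. Each other $\xi_\nu$ is then $zp_x(\nu)$ plus a unit exponential. So $\nu$ precedes $\mu$ with probability at most $z\,q_\lambda(\nu)p_x(\mu)/q_\lambda(\mu)$. Summing over $\nu$ and averaging over $z$,
$$\mathbb E_\xi[K\mid\Psi(x)=\mu]\le1+p_x(\mu)/q_\lambda(\mu).$$
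Jensen's inequality and $\log(1+r)\le\log r+1/r$ now give
$$\mathbb E_\xi\log K\le\mathrm{KL}(p_x\|q_\lambda)+1.$$
For fixed $\xi$, the pair $(\Lambda,K)$ determines $\Psi(X)$. Coding $K$ with weights $1/(2K^2)$ and using (A.2), (A.9) and (A.10), we get
$$\mathbb E_\xi H(\Gamma\mid\Lambda)\le H(F\mid\Lambda)+2\eta+3P(B)\lesssim\tau.\tag{A.11}$$

**Step 5: Bound the total correlation.** We treat the two kinds of cell separately.

For a cluster $c$, let $m_c=P(\Lambda\in c)$ and define
$$f_c(x)=P(X=x,F=c),\qquad y_c(x)=P(X=x,L=c)=m_cM_c(x).$$
The cell $\{\Gamma=c\}$ contributes to $\mathrm{TC}(X\mid\Gamma)$ at most
$$P(F=c)\,\mathrm{KL}(P_{X\mid F=c}\|R_c)=\sum_x\phi(f_c,m_cR_c)-\phi(P(F=c),m_c)\le\sum_x\phi(f_c,m_cR_c).$$
At each $x$, either $f_c=0$ or $y_c\le f_c\le2y_c$. In both cases,
$$\phi(f,z)\le2\phi(y,z)+2|f-y|.$$
For $f=0$, this follows from $z\le2y+2(\sqrt z-\sqrt y)^2$. For $y\le f\le2y$, use the identity
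$$\phi(f,z)=\phi(f,y)+\phi(y,z)+(f-y)\log(y/z),$$
together with $\phi(f,y)\le(f-y)^2/y\le f-y$ and $\log(y/z)\le1+\phi(y,z)/y$.

The cluster cells therefore contribute at most
$$2\sum_cm_c\sum_x\phi(M_c,R_c)+4P(F\ne L)\lesssim\tau,$$
by (A.4), (A.7) and (A.9).

The cells inside $B$ contribute at most $\mathbb E\big[1_B\log\big(P(X\mid\Gamma)/Q_{\Psi(X)}(X)\big)\big]$. The label $\Gamma$ determines $B$, and conditioning reduces entropy, so
$$\mathbb E[1_B\log P(X\mid\Gamma)]\le\mathbb E[1_B\log P(X\mid\Gamma,\Lambda)]\le\mathbb E[1_B\log P_\Lambda(X)]+H(\Gamma\mid\Lambda).$$
After averaging over $\xi$, the pair $(X,\Psi(X))$ has the law of $(X,\Lambda)$. The expected contribution of these cells is thus at most
$$\mathbb E\Big[1_B\log\frac{P_\Lambda(X)}{Q_\Lambda(X)}\Big]+\mathbb E_\xi H(\Gamma\mid\Lambda)\le\mathrm{TC}(X\mid\Lambda)+P(B)+\mathbb E_\xi H(\Gamma\mid\Lambda)\lesssim\tau.$$
Here we used $\sum_{x\notin B}P_\lambda\log(P_\lambda/Q_\lambda)\ge P_\lambda(B^c)-Q_\lambda(B^c)\ge-P_\lambda(B)$.

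Together with (A.11), this shows that $\mathbb E_\xi[H(\Gamma\mid\Lambda)+\mathrm{TC}(X\mid\Gamma)]\lesssim\tau$. Some value of $\xi$ does at least as well as the average. ∎

### A.2 Proof of Lemma 4.1

Write $\varepsilon=\varepsilon_{\mathcal A}(\Lambda)$ and $T=\mathrm{TC}(X\mid\Lambda)$. Take a fractional cover of total weight $\rho$. Shrinking a set can only decrease its deletion error. By splitting weights and shrinking sets, we may therefore assume $\sum_{A\ni i}w_A=1$ for every $i$, with the same total weight.

For any variable $W$, the chain rule gives $H(X_A\mid X_{-A},W)\le\sum_{i\in A}H(X_i\mid X_{<i},W)$. Hence
$$H(X\mid\Lambda,\Lambda')\ge\sum_Aw_AH(X_A\mid X_{-A},\Lambda,\Lambda').$$
Subadditivity gives $H(X_A\mid X_{-A},\Lambda)\ge\sum_{i\in A}H(X_i\mid\Lambda)-T$. Hence
$$H(X\mid\Lambda)\le\sum_Aw_AH(X_A\mid X_{-A},\Lambda)+(\rho-1)T.$$
Subtracting the two displays,
$$\eta(\Lambda)\le\sum_Aw_AI(\Lambda';X_A\mid X_{-A},\Lambda)+(\rho-1)T.$$
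Since $\Lambda'$ and $\Lambda$ are independent given $X$,
$$I(\Lambda';X_A\mid X_{-A},\Lambda)=H(\Lambda'\mid X_{-A},\Lambda)-H(\Lambda'\mid X)\le I(\Lambda';X_A\mid X_{-A})\le\varepsilon.$$
Thus $\eta(\Lambda)+T\le\rho\varepsilon+\rho T\le2\rho\varepsilon$. ∎

### A.3 Proof of Theorem 4.3

We first take $p=1$. By linear programming duality, there are $a_i\ge0$ with
$$\sum_ia_i^2=1,\qquad\sum_{i\in A}a_i^2\le1/\rho\quad\text{for all }A\in\mathcal A.$$
In particular $a_i^2\le1/\rho$ for every $i$. For $x\in\{\pm1\}^k$, put $S_A=\sum_{i\in A}a_ix_i$ and $S=S_{[k]}$. Define
$$P(x)\propto e^{S(x)^2/8},\qquad\Lambda=S(X)/2+Z,$$
where $Z$ is an independent standard Gaussian.

**The stochastic latent.** The joint density is proportional to $e^{-\lambda^2/2+\lambda S/2}$. Given $\Lambda=\lambda$, the views are therefore independent, with means $\tanh(\lambda a_i/2)$.

The density of $\Lambda$ is proportional to $e^{-\lambda^2/2}\prod_i\cosh(\lambda a_i/2)$, and the product lies between $1$ and $e^{\lambda^2/8}$. Hence $\mathbb E\Lambda^2\le(4/3)^{3/2}<2$. For $A\in\mathcal A$, comparison with a unit-variance Gaussian of mean $(S-S_A)/2$ gives
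$$I(\Lambda;X_A\mid X_{-A})\le\frac{\mathbb ES_A^2}8\le\frac18\Big(\frac1\rho+\frac{\mathbb E\Lambda^2}{4\rho^2}\Big)\le\frac1{4\rho}.$$
As in Section 2.2, a finite-valued latent has the same errors.

**Some cell has nearly unbiased views.** Let $\Gamma$ be deterministic with error $\delta$. We may assume $\delta\le1/200$. Each $i$ lies in some $A\in\mathcal A$, so $H(\Gamma\mid X_{-i})\le\delta$. Therefore
$$H(X_i\mid\Gamma)\ge H(X_i\mid X_{-i})-\delta\ge H(X_i\mid\Lambda)-\delta.$$
A random sign with mean $b$ has entropy between $\log2-b^2$ and $\log2-b^2/2$. Writing $b_i(\gamma)=\mathbb E[X_i\mid\Gamma=\gamma]$, we obtain
$$\mathbb E\,b_i(\Gamma)^2\le2\big(a_i^2\,\mathbb E\Lambda^2/4+\delta\big)\le1/\rho+2\delta\le1/50.$$
By Markov's inequality and a union bound, some cell $\gamma$ satisfies
$$\sum_ia_i^2b_i(\gamma)^2\le1/12,\qquad\mathrm{KL}(P_\gamma\|Q)\le4\delta.\tag{A.12}$$
Here $P_\gamma$ is the law of $X$ on the cell, and $Q$ is the product of its marginals.

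**That cell is far from a product.** Split $[k]$ into sets $U,V$, each carrying at least $1/3$ of $\sum_ia_i^2$. Draw $Y,Y'$ independently from $Q$, and put
$$\Delta_U=S_U(Y)-S_U(Y'),\qquad\Delta_V=S_V(Y)-S_V(Y').$$
By (A.12), $\Delta_U$ has variance $\sigma^2\ge1/2$. It is a sum of independent symmetric terms bounded by $2/\sqrt\rho$, so
$$\mathbb E\Delta_U^4\le3\sigma^4+4\sigma^2/\rho\le4\sigma^4.$$
The Paley–Zygmund inequality gives $|\Delta_U|\ge1/2$ with probability at least $1/16$. The same holds independently for $\Delta_V$. Thus $|\Delta_U\Delta_V|\ge1/4$ with probability at least $2^{-8}$.

On the support of $Q$, let $f=\log(P_\gamma/Q)$, with value $-\infty$ outside the cell. Inside the cell, $f$ equals $S^2/8$ plus a sum of one-coordinate functions. Whenever all four points below lie in the cell,
$$f(Y_U,Y_V)-f(Y_U,Y'_V)-f(Y'_U,Y_V)+f(Y'_U,Y'_V)=\Delta_U\Delta_V/4.$$
So, with probability at least $2^{-8}$, one of the four points has $|f|\ge1/64$. Each point has law $Q$, which gives $Q(|f|\ge1/64)\ge2^{-10}$. Consequently
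$$4\delta\ge h^2(P_\gamma,Q)=\mathbb E_Q(e^{f/2}-1)^2\ge2^{-10}(1-e^{-1/128})^2\ge2^{-25}.$$
This proves $\delta\ge2^{-27}$.

**Smaller errors.** With probability $p$, draw from the model above. Otherwise set every view, and the latent, to a new blank symbol. Let $J$ indicate the first case. Every view determines $J$, and no $A\in\mathcal A$ equals $[k]$, since $\rho>1$. The stochastic error is therefore multiplied by $p$.

For deterministic $\Gamma$,
$$\mathrm{TC}(X\mid\Gamma)=\mathrm{TC}(X\mid\Gamma,J)+(k-1)H(J\mid\Gamma)\ge p\,\mathrm{TC}(X\mid\Gamma,J=1),$$
and $H(\Gamma\mid X_{-A})\ge p\,H(\Gamma\mid X_{-A},J=1)$. Its error is thus at least $2^{-27}p$. ∎

### A.4 Proof of Theorem 4.4

The tosses are independent given $\Lambda$. Given $X_{-i}$, the bias has a Beta distribution with some mean $b$ and variance $b(1-b)/(k+2)$. Bounding KL by $\chi^2$ gives $I(\Lambda;X_i\mid X_{-i})\le1/(k+2)$. Hence $\varepsilon_\Sigma(\Lambda)<1$.

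Now let $\Gamma$ be deterministic, and put $T=\mathrm{TC}(X\mid\Gamma)$. Let $\bar X$ be the fraction of heads and $\hat b=\mathbb E[\bar X\mid\Gamma]$. Under the product of the marginals of any cell, Hoeffding's inequality gives $\mathbb Ee^{k(\bar X-\hat b)^2}\le3$. Applying (A.1) in each cell and averaging,
$$k\,\mathbb E(\bar X-\hat b)^2\le T+\log3.$$
Since $\mathbb E(\bar X-\Lambda)^2=1/(6k)$, it follows that
$$\mathbb E(\hat b-\Lambda)^2\le\sigma^2:=3(T+1)/k.$$
Put $w=10\sigma$. If $w>1/8$, then $T+1\gtrsim k$ and we are done. So assume $w\le1/8$.

Let $P_u$ be the law of the tosses at bias $u$. Let $\mathcal I(u)$ be the expected number of tosses, under $P_u$, whose flip changes $\Gamma$. Differentiating the product measure, as in the Margulis–Russo formula, shows that $|\frac d{du}P_u(G)|\le\mathcal I(u)$ for every event $G$ determined by $\Gamma$. Taking $G=\{\hat b>u+w\}$ for a fixed $u$, we get
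$$\int_u^{u+2w}\mathcal I(z)\,dz\ge1-P_u(|\hat b-u|\ge w)-P_{u+2w}(|\hat b-u-2w|\ge w).$$
Integrate over $u\in[1/4,1/2]$ and apply Chebyshev's inequality:
$$2w\int_{1/4}^{3/4}\mathcal I(z)\,dz\ge\frac14-\frac{2\sigma^2}{w^2}\ge\frac15.$$
Given $X_{-i}$ and $\Lambda=u$, the entropy of $\Gamma$ is $H_b(u)$ if flipping toss $i$ changes it, and zero otherwise. Since $H_b\ge1/2$ on $[1/4,3/4]$,
$$\sum_iH(\Gamma\mid X_{-i})\ge\int_0^1H_b(u)\,\mathcal I(u)\,du\ge\frac1{20w}.$$
Therefore
$$\varepsilon_\Sigma(\Gamma)\ge T+\frac1{200}\sqrt{\frac k{3(T+1)}}.$$
Either $T\ge k^{1/3}$, or the second term is $\gtrsim k^{1/3}$. ∎
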